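\documentclass{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\um}{\underline{m}}
\newcommand{\om}{\overline{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\it Proof.}~~}{\hfill$\square$\medskip}

\begin{document}

\title{A short proof of exponential convergence\\ for multiagent systems with lack of connection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that average their states can reach consensus even if their connections fail from time to time. For linear systems with measurable weights in $[0,1]$, Ancona, Bentaibi and Rossi found an explicit exponential rate. They assume that each arrow of a fixed graph with a globally reachable node has average weight at least $\mu>0$ on every window $[kT,(k+1)T]$.

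We give a short, self-contained proof of their theorem, with a better constant. The solution is written as a classical series with nonnegative coefficients, and a single term of that series gives the whole result.

Their nonlinear and second-order results follow too, once the time step in those two statements is corrected.
\end{abstract}

\section{Introduction and main results}

A basic question about a network of interacting agents is whether they come to agree, and how fast; see e.g.\ \cite{BCM}. When communication is unreliable, a standard model for $N\geq2$ agents with states $x_i\in\R^d$ is
\begin{equation}\label{e-lin}
\dot x_i(t)=\frac1N\sum_{j=1}^N M_{ij}(t)\,\big(x_j(t)-x_i(t)\big),\qquad i=1,\dots,N.
\end{equation}
The weight $M_{ij}(t)$ measures how much agent $i$ listens to agent $j$, and it vanishes when the connection is lost. Disagreement is measured by the diameter
$$\D(t):=\max_{i,j}|x_i(t)-x_j(t)|.$$
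We describe the connections by two notions taken from \cite{ABR}.

\begin{definition}[$(T,\mu)$-connectivity graph]
Given $T,\mu>0$ and $t\geq0$, the directed graph $G(t)$ has nodes $1,\dots,N$, and has an arrow $i\to j$ whenever $\int_t^{t+T}M_{ij}(s)\,ds\geq\mu T$.
\end{definition}

\begin{definition}[Length]
A node $I$ of a directed graph $G$ is globally reachable if every other node has a path to $I$. The length $d(G,I)$ is then the least $k$ such that all these paths can be chosen with at most $k$ arrows.
\end{definition}

Our standing hypotheses are the following, with $\N=\{0,1,2,\dots\}$.
\begin{description}
\item[(H1)] Each $M_{ij}:[0,+\infty)\to[0,1]$ is Lebesgue measurable.
\item[(G)] There is a graph $G^*$ on $\{1,\dots,N\}$, with a globally reachable node $I$, whose arrows belong to $G(kT)$ for every $k\in\N$. We set $d^*:=d(G^*,I)$ and $\tau:=d^*T$.
\end{description}
Since $N\geq 2$, they force $d^*\geq1$ and $\mu\leq1$.

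Exponential consensus under an integral condition of this kind is due to Moreau \cite{Moreau}. Ancona, Bentaibi and Rossi expressed the rate in terms of the length $d^*$. Our aim is a simpler proof of their result \cite[Theorem 1]{ABR}, which we state in full.

\begin{theorem}[Main result: first-order linear systems]\label{t-main}
Assume (H1) and (G), and set
$$C:=1-\frac12\left(\frac{\mu T}{N+\mu T}\right)^{d^*}e^{-2\tau},\qquad \delta:=-\frac{N}{2(N-1)}\log C.$$
Then every solution of \eqref{e-lin} satisfies, for all $n\in\N$ and $t\in[0,\tau]$,
\begin{align}
\D(n\tau)&\leq C^n\,\D(0),\label{e-grid}\\
\D(n\tau+t)&\leq\psi(t)\,C^n\,\D(0),\qquad
\psi(t):=\begin{cases}1&\text{for }t\in[0,\tau-\delta],\\
C\exp\left(2\frac{N-1}{N}(\tau-t)\right)&\text{for }t\in[\tau-\delta,\tau].\end{cases}\label{e-between}
\end{align}
\end{theorem}

We obtain both estimates from one stronger statement: the contraction is already complete shortly \emph{before} time $\tau$.

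\begin{theorem}[Early contraction]\label{t-early}
Assume (H1) and (G), and set
$$\eta:=\min\left\{1,\frac{\mu T}{N}\right\},\qquad \eps:=\frac12\,\eta^{d^*}e^{-\tau}.$$
Then every solution of \eqref{e-lin} satisfies $\D(t)\leq(1-\eps)^n\,\D(0)$ for all integers $n\geq1$ and all $t\geq n\tau-\mu T/2$.
\end{theorem}

The idea is that $x_i(t)$ is an average of the initial states, whose coefficients are sums over paths travelled in chronological order. A single path from $i$ to $I$ already gives $x_I(0)$ a coefficient at least $\eps$. This share is common to all agents, so it cancels in their differences.

The same estimate applies to the nonlinear system
\begin{equation}\label{e-nonlin}
\dot x_i=\frac{\lambda_i(x)}N\sum_{j=1}^N M_{ij}(t)\,\phi_{ij}(x_i,x_j)\,(x_j-x_i).
\end{equation}

\begin{corollary}[Nonlinear systems]\label{c-nonlin}
Assume (H1) and (G), and let $\lambda_i,\phi_{ij}$ be Lipschitz and strictly positive. Given a solution of \eqref{e-nonlin}, let $\um$ and $\om$ be the minimum and the maximum of $\lambda_i(z)\phi_{ij}(z_i,z_j)$ over all $i,j$ and all $z\in\R^{Nd}$ with $\max_k|z_k|\leq\max_k|x_k(0)|$. Then \eqref{e-grid} and \eqref{e-between} hold with $\tau=d^*T$ and
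$$C:=1-\frac12\left(\frac{\um\mu T}{N+\um\mu T}\right)^{d^*}e^{-2\om\tau},\qquad \delta:=-\frac{N}{2(N-1)\om}\log C.$$
\end{corollary}

It also applies to the Cucker--Smale model \cite{CS} with lack of connection:
\begin{equation}\label{e-second}
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j=1}^N M_{ij}(t)\,\phi(|x_i-x_j|)\,(v_j-v_i).
\end{equation}
Let $\D_X$ and $\D_V$ be the diameters of the positions and of the velocities. Flocking means that $\D_X$ is bounded and that the velocities converge to a common value.

\begin{corollary}[Second-order systems]\label{c-second}
Assume (H1) and (G), and let $\phi$ be Lipschitz, strictly positive and nonincreasing on $[0,+\infty)$. With $\tau=d^*T$ and $R_n:=\D_X(0)+(n+1)\tau\D_V(0)$, every solution of \eqref{e-second} satisfies, for all $n\in\N$,
\begin{equation}\label{e-V}
\D_V((n+1)\tau)\leq\left[1-\frac12\left(\frac{\phi(R_n)\mu T}{N+\phi(R_n)\mu T}\right)^{d^*}e^{-2\frac{N-1}{N}\phi(0)\tau}\right]\D_V(n\tau).
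\end{equation}
If moreover $\int_0^{+\infty}\phi(r)^{d^*}dr=+\infty$, then flocking occurs.
\end{corollary}

\begin{remark}
These corollaries correspond to Corollary 2 and Theorem 3 of \cite{ABR}, with two differences. First, the time step is printed there as $d^*T/\om$ and $d^*T/\phi(0)$, respectively. With those steps the estimates can fail (Example \ref{ex-step}), so we use $d^*T$. Second, in \cite{ABR} the divergence of the integral gives alignment of the velocities, and flocking requires a further condition on $\phi$. That condition is not needed here.
\end{remark}

Section \ref{s-coop} derives the series for the solution, and Section \ref{s-proof} proves Theorems \ref{t-main} and \ref{t-early}. These two sections contain the entire proof. The corollaries are deduced in Section \ref{s-add}. Section \ref{s-ex} gives two examples and discusses earlier work, including the origin of the tools. Section \ref{s-concl} concludes.

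\section{Cooperative systems}\label{s-coop}

In this section, we solve \eqref{e-lin} by the classical Peano--Baker series. Solutions are absolutely continuous and satisfy the equation almost everywhere. A matrix is called stochastic if it is nonnegative and each row sums to $1$. We write $K(t)$ for the convex hull of $x_1(t),\dots,x_N(t)$; its diameter is $\D(t)$.

Define the matrix $B(t)$ by
$$B_{ij}:=\frac{M_{ij}}N\quad\text{for }j\neq i,\qquad B_{ii}:=1-\sum_{j\neq i}B_{ij}.$$
It is stochastic by (H1), and \eqref{e-lin} reads $\dot x=Bx-x$.

\begin{proposition}\label{p-series}
Under (H1), every solution of \eqref{e-lin} satisfies $x_i(t)=\sum_jP_{ij}(t)\,x_j(0)$, where
\begin{equation}\label{e-series}
P(t):=e^{-t}\sum_{k=0}^{\infty}\ \int_{0<s_1<\dots<s_k<t}B(s_k)\cdots B(s_1)\,ds_1\cdots ds_k
\end{equation}
and the term $k=0$ of the sum is the identity. The matrix $P(t)$ is stochastic. In particular, $K(t)$ and $\D(t)$ are nonincreasing.
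\end{proposition}

\begin{proof}
Products of stochastic matrices are stochastic, so the $k$-th integral is nonnegative with row sums $t^k/k!$. Hence the series converges and $P(t)$ is stochastic.

The function $y(t):=e^tx(t)$ satisfies $y(t)=x(0)+\int_0^tB(s)y(s)\,ds$. Substituting this identity into itself repeatedly gives the first $k$ terms of the sum, applied to $x(0)$, plus a remainder of size at most $\frac{t^k}{k!}\max_{j,\,s\leq t}|y_j(s)|$. Letting $k\to\infty$ gives $x(t)=P(t)x(0)$. Thus $K(t)\subseteq K(0)$, and the same holds from any other initial time.
\end{proof}

\section{Proof of main result}\label{s-proof}

In this section, we assume (H1) and (G). We first extract one contraction from \eqref{e-series}, using only the weights on $[0,\tau]$, and then repeat it.

\subsection{One term of the series}

\begin{proposition}\label{p-key}
At time $t_*:=\tau-\mu T/2$, every solution of \eqref{e-lin} satisfies $\D(t_*)\leq(1-\eps)\,\D(0)$.
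\end{proposition}

\begin{proof}
Cut $(0,t_*)$ into the windows $J_l:=((l-1)T,lT)$ for $1\leq l<d^*$, and $J_{d^*}:=(\tau-T,t_*)$. The weight of an arrow of $G^*$ has integral at least $\mu T$ on each full window. Since weights are at most $1$, it has integral at least $\mu T/2$ on the shortened window $J_{d^*}$.

Fix an agent $i$ and a shortest path $i=i_k\to\dots\to i_1\to i_0=I$ in $G^*$, so that $0\leq k\leq d^*$. Everything in \eqref{e-series} is nonnegative. We may therefore keep only the $k$-th term, only the times $(s_1,\dots,s_k)\in J_1\times\dots\times J_k$, and only the summand $B_{i_ki_{k-1}}(s_k)\cdots B_{i_1i_0}(s_1)$ in the $(i,I)$ entry of the matrix product. The integral then factorizes:
\begin{equation}\label{e-column}
P_{iI}(t_*)\ \geq\ e^{-t_*}\prod_{l=1}^k\int_{J_l}\frac{M_{i_li_{l-1}}(s)}{N}\,ds\ \geq\ \frac12\,e^{-\tau}\left(\frac{\mu T}N\right)^k\ \geq\ \eps .
\end{equation}
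For $i=I$ the product is empty and equals $1$.

By \eqref{e-column}, the point $x_i(t_*)-\eps x_I(0)$ is a combination of the initial states with nonnegative coefficients of sum $1-\eps$. So all agents lie, at time $t_*$, in the set $\eps x_I(0)+(1-\eps)K(0)$, whose diameter is $(1-\eps)\D(0)$.
\end{proof}

\subsection{Proof of Theorems \ref{t-main} and \ref{t-early}}

\begin{proof}
The hypotheses are preserved when time is shifted by a multiple of $T$. Hence, for $n\geq1$ and $t\geq n\tau-\mu T/2$, Propositions \ref{p-series} and \ref{p-key} give
$$\D(t)\leq\D(n\tau-\mu T/2)\leq(1-\eps)\,\D((n-1)\tau).$$
Theorem \ref{t-early} follows by induction on $n$.

Since $\frac{\mu T}{N+\mu T}\leq\eta$, we have $1-\eps\leq C$. This gives \eqref{e-grid}, and also \eqref{e-between} for $t\in[0,\tau-\delta]$. Finally, $N\geq2$ and $\frac12\leq C<1$ imply
\begin{equation}\label{e-delta}
\delta\leq\log\frac1C\leq\frac{1-C}{C}\leq2(1-C)\leq\frac{\mu T}{N+\mu T}\leq\frac{\mu T}2 .
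\end{equation}
For $t\in[\tau-\delta,\tau]$ we can thus apply Theorem \ref{t-early} with $n+1$, and get $\D(n\tau+t)\leq C^{n+1}\D(0)\leq\psi(t)C^n\D(0)$. This proves Theorem \ref{t-main}.
\end{proof}

\section{Additional results}\label{s-add}

In this section, we prove the two corollaries by a change of time. Along a given solution, both \eqref{e-nonlin} and the velocity equation in \eqref{e-second} have the form \eqref{e-lin} with weights $a_{ij}(t)M_{ij}(t)$, where the $a_{ij}$ are continuous and positive.

Suppose that $0<\um\leq a_{ij}\leq\om$ on an interval starting at $t_0$; such bounds exist on any compact interval. Then $s\mapsto x(t_0+s/\om)$ solves \eqref{e-lin} with weights in $[0,1]$, so the convex hull is again nonincreasing. In particular, solutions are global. If the interval is $[n\tau,(n+1)\tau]$, the arrows of $G^*$ have integral at least $\um\mu T$ on each of the $d^*$ rescaled windows, which have length $\om T$. Proposition \ref{p-key}, with $(\om T,\um\mu/\om)$ in place of $(T,\mu)$, then gives
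\begin{equation}\label{e-scaled}
\D\left((n+1)\tau-\frac{\um\mu T}{2\om}\right)\leq\left(1-\frac12\min\left\{1,\frac{\um\mu T}N\right\}^{d^*}e^{-\om\tau}\right)\D(n\tau).
\end{equation}

\subsection{Nonlinear systems}

We start with Corollary \ref{c-nonlin}.\medskip

\begin{proof}
The agents stay in $K(0)$, so the constants $\um,\om$ of the statement bound $a_{ij}=\lambda_i\phi_{ij}$ at all times. The factor in \eqref{e-scaled} is at most $C$, and the computation \eqref{e-delta} now gives $\om\delta\leq\um\mu T/2$. Hence $\D(n\tau+t)$ is at most $C^n\D(0)$ for $t\geq0$, and at most $C^{n+1}\D(0)$ for $t\geq\tau-\delta$. This implies \eqref{e-grid} and \eqref{e-between}.
\end{proof}

\subsection{Flocking}

We turn to Corollary \ref{c-second}. The second half of its proof is a discrete form of the Lyapunov argument of Ha and Liu \cite{HL}. See \cite{DQ,CCP24} for earlier flocking results on directed graphs.\medskip

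\begin{proof}
Set $V_n:=\D_V(n\tau)$ and $X_n:=\D_X(0)+\tau(V_0+\dots+V_n)$. Since $\D_V$ is nonincreasing, $\D_X\leq X_n\leq R_n$ on $[0,(n+1)\tau]$. Apply \eqref{e-scaled} to the velocities, with $\um=\phi(X_n)$ and $\om=\phi(0)$:
$$V_{n+1}\leq(1-\eps_n)V_n,\qquad \eps_n:=\frac12\min\left\{1,\frac{\phi(X_n)\mu T}N\right\}^{d^*}e^{-\phi(0)\tau}.$$
This implies \eqref{e-V}, because $\phi(X_n)\geq\phi(R_n)$ and $2\frac{N-1}N\geq1$.

As $\phi\leq\phi(0)$, there is $c>0$, independent of $n$, with $\eps_n\geq c\,\phi(X_n)^{d^*}$. Using $X_{n+1}-X_n=\tau V_{n+1}\leq\tau V_n$, we find
$$\frac c\tau\int_{X_n}^{X_{n+1}}\phi(r)^{d^*}dr\leq c\,\phi(X_n)^{d^*}V_n\leq V_n-V_{n+1}.$$
Summing gives $\int_{X_0}^{X_n}\phi^{d^*}\leq\tau V_0/c$ for all $n$. If $\phi^{d^*}$ is not integrable, then $(X_n)$ is bounded, and so is $\D_X$. In that case $\inf_n\eps_n>0$, hence $V_n\to0$. The convex hulls of the velocities are compact and nested, so they shrink to one point.
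\end{proof}

\section{Examples and comparison with the literature}\label{s-ex}

In this section, we first measure what is lost by keeping a single term of the series. We use the chain of \cite[Example 1]{ABR}.

\begin{example}[A chain]
Let $G^*$ be $N\to\dots\to2\to1$, so that $d^*=N-1$, and let $\mu\leq1/d^*$. In every window, give weight $1$ to the arrows one at a time, each for a time $\mu T$, starting with $N\to N-1$ and ending with $2\to1$. All other weights vanish. With $q:=1-e^{-\mu T/N}\leq\eta$, we get
$$x_{l+1}((k+1)T)=(1-q)\,x_{l+1}(kT)+q\,x_l(kT).$$
Start on the real line from $x_1=1$ and $x_2=\dots=x_N=0$. Then $x_1$ is constant and, by induction, $x_{l+1}(kT)=0$ for $k<l$ and $x_{l+1}(lT)=q^l$. Thus $\D(\tau)\geq(1-\eta^{d^*})\D(0)$. For these parameters, the constant $\eps$ of Theorem \ref{t-early} is optimal up to a factor $2e^{\tau}$.
\end{example}

\begin{example}[The time step]\label{ex-step}
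In \eqref{e-nonlin}, take $N=2$, $\lambda_i\equiv1$, $\phi_{ij}\equiv2$ and $M_{12}\equiv0$. Let $M_{21}$ be $0$ on the first half of each window and $1$ on the second half. Then (G) holds with $\mu=\frac12$ and $d^*=1$, but no agent moves before time $T/2=d^*T/\om$. So \eqref{e-grid} fails with this time step. The velocities in \eqref{e-second} behave in the same way when $\phi\equiv2$.
\end{example}

\subsection{Comparison with the literature}

Earlier proofs work either with individual trajectories or with the transition matrix.

Among the former, Moreau \cite{Moreau} proves a trapping lemma that gains one agent per window, and so contracts the diameter in $N-1$ windows. The proof of Theorem \ref{t-main} in \cite{ABR} establishes contractivity of the convex hull and projects onto a line. It then proves a barrier lemma, treats one arrow by a case analysis with two barriers, and iterates along a path. A reflection argument gives \eqref{e-grid}, and a differential inequality in reversed time gives \eqref{e-between}. More recently, Cicolani, Continelli and Pignotti \cite[Proposition 3.6]{CCP26} treated a more general model, with delays and decaying weights. They also project onto lines, and propagate upper and lower Gr\"onwall estimates along a path. The exponent in their constant is quadratic in $d^*$. The idea of spending one window on each arrow of a shortest path is present in \cite{ABR,CCP26}, and we keep it. All the intermediate estimates are replaced here by \eqref{e-column}.

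Our proof is of the second kind, and its tools are classical. Writing the dynamics as $\dot x=Bx-x$ is the uniformization of a Markov chain \cite{Jensen}. Contraction by a stochastic matrix with a positive column goes back to Markov and Doeblin; see \cite{Seneta}, and \cite{CMA} for its use in consensus. Somarakis and Baras \cite{SB} prove continuous-time consensus through an extension of the contraction coefficient.

The closest argument we know is that of Dong, Ha, Jung and Kim \cite[Lemma 4.1]{DHJK}, for switching graphs. They use the same shifted Peano--Baker series, truncate it at first order between switching times, and multiply the resulting bounds. They then quote a theorem on scrambling products of $N-1$ matrices and a lemma on the ergodicity coefficient. This allows the root to change in time, but gives the exponent $N-1$ in place of $d^*$.

Two choices shorten the argument here. The whole path is read from one term of order $k$, so no recursion along the path and no theorem on matrix products is needed. Also, the last window is cut short by $\mu T/2$. This costs only the factor $\frac12$ that $C$ already contains, and it reduces \eqref{e-between} to the monotonicity of $\D$.

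\section{Conclusions}\label{s-concl}

Under (H1) and (G), one nonnegative series gives both the monotonicity of the diameter and its contraction. This proves the theorem of Ancona, Bentaibi and Rossi, with $e^{-d^*T}$ in place of $e^{-2d^*T}$. The proof never uses the scalar product, so Theorems \ref{t-main} and \ref{t-early} hold for any norm on $\R^d$. We have not determined the best possible contraction factor.

\end{document}
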